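# The minimax trade-off between training and sampling in multi-fidelity Monte Carlo with models learned from random inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware multi-fidelity Monte Carlo methods divide the high-fidelity evaluations into a training set and a sampling set, and optimize the sizes of the two. This work drops that division and determines the smallest worst-case mean-squared error of any algorithm, including adaptive, nonlinear and biased ones. The low-fidelity models come from arbitrary learners. We assume only that training on $n$ independent random inputs leaves an expected residual variance of at most $v(n)$.

If fitting and integrating the learned models is free, then the reciprocal of the minimax error with $N$ high-fidelity evaluations is the least value of $P(0)+\dots+P(N-1)$ over all absolutely monotone majorants $P$ of $1/v$. This identity is exact for every $N$ and every learning curve.

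For hierarchies with a prescribed number of inputs per level, and free refitting, the minimax error is the value of an explicit finite-dimensional convex problem. If the models are ordered by accuracy and each needs fewer than $N/2$ training samples, this value equals the variance of multi-fidelity Monte Carlo with models trained at no cost. The threshold $N/2$ cannot be raised in general. Below it, $s$ fits per model come within a factor $1+1/s$ of the optimum, without any stability assumption on the learners.

## 1 Introduction

Estimating the mean output of an expensive simulation is a basic task of uncertainty quantification. Multi-fidelity Monte Carlo (MFMC) methods lower its cost by using cheaper models as control variates [3]. When those models must first be learned, high-fidelity evaluations are needed for two purposes: to train the models and to correct their bias.

Peherstorfer [2] optimized the balance between these purposes for one learned model. Farcaş, Peherstorfer, Jenko, Neckel and Bungartz [1] treated hierarchies and general accuracy rates. In both works, an evaluation spent on training is lost to sampling. With $N$ high-fidelity evaluations and negligible low-fidelity costs, the resulting error is $\min_n v(n)/(N-n)$, where $v(n)$ is the residual variance after training on $n$ samples. This is the optimum within one family of estimators. It leaves open how much accuracy the given rates allow, and whether training has to be paid for at all.

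In this work, we answer both questions for learners that are trained on independent random inputs. Let $R$ be the smallest mean-squared error (MSE) that an algorithm can guarantee from the accuracy rates alone. If the learned models can be fitted and integrated for free, we prove that

$$
\frac1R=\min\Big\{\sum_{n=0}^{N-1}P(n)\ :\ P(n)=\sum_{q}c_q\binom nq,\quad c_q\ge0,\quad P(n)\ge\frac1{v(n)}\ \text{ for } 0\le n<N\Big\}.
\tag{1.1}
$$

Sequences $P$ of this form are called absolutely monotone. Formula (1.1) identifies the optimal method as well as its error.

- If $1/v$ is nondecreasing and concave and $N$ is odd, it is optimal to average over all training sets of size $(N-1)/2$. This rule needs no estimate of the rate.
- If $1/v$ is absolutely monotone, as it is for exponential rates, it is optimal to retrain after every sample.
- The best division into a training set and a sampling set loses a factor of at most $1+\frac12+\dots+\frac1N$, and some learning curves attain this factor.

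The formula is a special case of a theorem for hierarchies in which each level may be evaluated at a prescribed number of inputs. For hierarchies ordered by accuracy, that theorem shows that training costs nothing in the minimax sense, as long as every model uses fewer than $N/2$ samples.

Several lines of earlier work are related. The division of samples is also optimized in [4, 5]. Cross-fitting [6] and cross-prediction [7] reuse training data and recover the full sample asymptotically, under consistency or stability assumptions. For arbitrary learners, Blum, Kalai and Langford [8] show that cross-validation is no worse than a single hold-out set. They also introduce progressive validation, of which the sequential estimator in Section 4 is a weighted form. That subsampling and averaging stabilizes a learner is an idea from [9, 10]. Our upper bound combines it with Hoeffding's decomposition [11].

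For models that are given in advance, optimal linear estimators are developed in [12, 13], and Cowen-Breen et al. [14] prove their minimax optimality by a Bayesian argument. Minimax rates are known for learned control variates on Sobolev classes [15] and for functional estimation with a black-box pilot estimate [16]. Our lower bound also uses the classical fact that adaptivity does not help in linear Gaussian problems [17]. Its new ingredient is a least favorable learner, whose errors are coupled across all training sets. To our knowledge, the exact minimax error was not previously known when the algorithm may retrain on its own samples.

Section 2 recalls the existing estimators. Section 3 states and proves the minimax results. Section 4 evaluates them for specific learning curves and discusses their scope.

## 2 Preliminaries

### 2.1 Multi-fidelity Monte Carlo estimation with given models

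Let the input $\Theta$ have a density $\pi$ on $\mathcal X\subset\mathbb R^d$. We want to estimate $\mu=\mathbb E[f^{(0)}(\Theta)]$, where the high-fidelity model $f^{(0)}$ has variance $\sigma_0^2$ and cost $w_0=1$. The low-fidelity models $f^{(1)},\dots,f^{(k)}$ have costs $w_j$ and correlations $\rho_j$ with $f^{(0)}$. Put $\rho_0=1$ and $\rho_{k+1}=0$.

The MFMC estimator [3] evaluates $f^{(j)}$ at the first $m_j$ members of one independent sample, where $m_0\le\dots\le m_k$. With optimal coefficients, its MSE is

$$
\sigma_0^2\sum_{j=0}^k\frac{\rho_j^2-\rho_{j+1}^2}{m_j}.
\tag{2.1}
$$

Under the ordering conditions of [3], and up to rounding, minimizing (2.1) for a budget $p=\sum_jw_jm_j$ gives

$$
\frac{\sigma_0^2}{p}\Big(\sum_{j=0}^k\sqrt{w_j(\rho_j^2-\rho_{j+1}^2)}\Big)^2.
\tag{2.2}
$$

### 2.2 Context-aware estimation with separate training samples

In [1], model $j$ is trained with $n_j$ additional high-fidelity evaluations. The budget $p$ in (2.2) is therefore replaced by $p-\sum_jn_j$, and the $n_j$ are chosen from assumed bounds on $1-\rho_j^2$ and $w_j$.

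After $f^{(j)}$ is multiplied by its optimal coefficient, the variance of $f^{(0)}-f^{(j)}$ is $\sigma_0^2(1-\rho_j^2)$. We regard this coefficient as part of the learned model and state accuracy in terms of residual variances. Data used to fit the coefficient then count as training data.

## 3 Minimax estimation with learned low-fidelity models

### 3.1 Setup

Write $N=m_0$ for the total number of high-fidelity evaluations. For $j=1,\dots,k$, *learner* $j$ is a measurable rule that maps an ordered tuple $S$ of $n_j<N$ inputs, together with the high-fidelity outputs there, to a function $f^{(j)}_S$. We assume that $(S,\theta)\mapsto f_S^{(j)}(\theta)$ is square integrable.

A model given in advance has $n_j=0$. One method run with several training sizes counts as several learners. We fix sample sizes $N\le m_1\le\dots\le m_k\le\infty$ and append the trivial model

$$
f^{(k+1)}=0,\qquad n_{k+1}=0,\qquad m_{k+1}=\infty .
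$$

**Assumption 1.** There are given numbers $v_1,\dots,v_k>0$ and $v_{k+1}=\sigma_0^2>0$ such that

$$
\mathbb E_S\,\mathrm{Var}_\Theta\big[f^{(0)}(\Theta)-f^{(j)}_S(\Theta)\big]\le v_j,\qquad j=1,\dots,k+1,
$$

where $S$ consists of $n_j$ independent draws from $\pi$.

The biases of the models are unrestricted, and a learner may react arbitrarily to a change in its data.

An *algorithm* knows $\pi$ and the numbers $n_j,m_j,v_j$. It may be randomized, and it makes finitely many adaptive requests of two kinds:

1. the value of $f^{(0)}$ at an input of its choice;
2. the value of $f_S^{(j)}$ at an input of its choice, where $S$ consists of inputs already used in requests of the first kind. If $m_j=\infty$, it receives the whole function $f_S^{(j)}$.

For each $j=0,\dots,k$, the models with indices $0,\dots,j$ may together be evaluated at no more than $m_j$ distinct inputs. The algorithm returns any measurable function $\hat E$ of what it has seen. The minimax error is

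$$
R=\inf_{\text{algorithms}}\ \sup\ \mathbb E(\hat E-\mu)^2,
\tag{3.1}
$$

where the supremum is over all high-fidelity models and learners that satisfy Assumption 1.

Refitting a model and evaluating it again at the same input are not charged in (3.1). This only strengthens lower bounds. Propositions 2 and 4 show that few fits suffice for the explicit upper bounds.

### 3.2 An estimator that trains and samples on the same inputs

Let $N=M_0<\dots<M_L$ be the distinct finite values among $m_0,\dots,m_k$. Draw independent inputs $\theta_1,\dots,\theta_{M_L}$ from $\pi$ and form the groups

$$
I_0=\{1,\dots,N\},\qquad I_\ell=\{M_{\ell-1}+1,\dots,M_\ell\},\qquad N_\ell=|I_\ell| .
$$

If $m_j=\infty$, subtract from every $f_S^{(j)}$ its exact mean. This does not affect Assumption 1.

Let $F_\ell$ be the average of $f^{(0)}(\theta_i)$ over $i\in I_\ell$. Let $G_{j\ell}$ be the average of $f_S^{(j)}(\theta_i)$ over $i\in I_\ell$ and over all ordered tuples $S$ of $n_j$ distinct indices in $I_0\setminus\{i\}$. Here we identify indices with their inputs.

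Weights $b_{j\ell}$, with $1\le j\le k+1$ and $0\le\ell\le L$, are *admissible* if

$$
b_{j\ell}=0\ \text{ for }M_\ell>m_j,\qquad
\sum_\ell b_{j\ell}=0\ \text{ for }m_j<\infty,\qquad
\sum_jb_{j\ell}=\mathbf 1_{\{\ell=0\}} .
\tag{3.2}
$$

The last condition merely determines the weights of the trivial model. The estimator is

$$
\hat E_b=F_0-\sum_{j,\ell}b_{j\ell}G_{j\ell}.
\tag{3.3}
$$

It is an algorithm in the sense of Section 3.1.

For $0\le q<N$, put

$$
D_{0q}=\binom N{q+1},\qquad D_{\ell q}=N_\ell\binom Nq\quad(\ell\ge1).
$$

Let $\mathcal G$ be the set of families of vectors $\gamma_{jq}\in\mathbb R^{k+1}$ with $\sum_q|\gamma_{jq}|^2\le v_j$ for every $j$. Define

$$
\Phi(b,\gamma)=\sum_{\ell=0}^L\sum_{q=0}^{N-1}\frac1{D_{\ell q}}\Big|\sum_{j=1}^{k+1}b_{j\ell}\binom{n_j}q^{1/2}\gamma_{jq}\Big|^2 .
\tag{3.4}
$$

**Lemma 1.** *Let Assumption 1 hold and let $b$ be admissible. Then $\hat E_b$ is unbiased, and its MSE is at most $\max_{\gamma\in\mathcal G}\Phi(b,\gamma)$.*

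*Proof.* Define the centered residual

$$
r_j(\theta;S)=f^{(0)}(\theta)-\mu-f_S^{(j)}(\theta)+\mathbb E_\Theta f_S^{(j)}(\Theta).
$$

By (3.2), we have $\hat E_b-\mu=\sum_{j,\ell}b_{j\ell}(F_\ell-\mu-G_{j\ell})$. In the average defining $G_{j\ell}$, the tuple $S$ is uniformly distributed for every $\ell$. The terms $\mathbb E_\Theta f_S^{(j)}$ therefore cancel if $m_j<\infty$, and they vanish if $m_j=\infty$. Hence

$$
\hat E_b-\mu=\sum_{j,\ell}b_{j\ell}\operatorname*{avg}_{i\in I_\ell,\ S}\,r_j(\theta_i;S).
\tag{3.5}
$$

Each term has mean zero because $i\notin S$.

Averaging $r_j$ over the orderings of $S$ leaves (3.5) unchanged and does not increase its $L^2$ norm. We may thus take $r_j$ symmetric in $S$. Hoeffding's decomposition [11] in the training variables gives

$$
r_j(\theta;S)=\sum_{A\subset S}h_{j,|A|}(\theta;A),\qquad
\sum_q\binom{n_j}q\|h_{jq}\|_{L^2}^2\le v_j .
$$

Each $h_{jq}$ is symmetric in its $q$ training variables and integrates to zero in each of them. It also integrates to zero in $\theta$, because $r_j$ does.

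Set $\psi_{\ell q}=\sum_jb_{j\ell}\binom{n_j}qh_{jq}$. Then (3.5) becomes

$$
\hat E_b-\mu=\sum_{\ell,q}\ \operatorname*{avg}_{\substack{i\in I_\ell\\ A\subset I_0\setminus\{i\},\ |A|=q}}\psi_{\ell q}(\theta_i;A).
$$

Terms with different index sets $A\cup\{i\}$ are orthogonal, and $D_{\ell q}$ index sets occur for the pair $(\ell,q)$. If $\ell\ge1$, each occurs once. If $\ell=0$, each occurs $q+1$ times, and the average of these terms has norm at most $\|\psi_{0q}\|$. Therefore

$$
\mathbb E(\hat E_b-\mu)^2\le\sum_{\ell,q}\frac{\|\psi_{\ell q}\|^2}{D_{\ell q}} .
\tag{3.6}
$$

For each $q$, choose vectors $\gamma_{jq}\in\mathbb R^{k+1}$ with the same Gram matrix as the functions $\binom{n_j}q^{1/2}h_{jq}$. Then $\gamma\in\mathcal G$, and the right side of (3.6) equals $\Phi(b,\gamma)$. ∎

### 3.3 Optimality among all algorithms

**Theorem 1.** *In the setting of Section 3.1,*

$$
R=\min_{b\ \mathrm{admissible}}\ \max_{\gamma\in\mathcal G}\ \Phi(b,\gamma).
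\tag{3.7}
$$

*In particular, one of the unbiased estimators (3.3) is minimax among all algorithms.*

*Proof.* Denote the right side by $R^*$. The minimum is attained because $\max_\gamma\Phi(b,\gamma)\ge v_jb_{j\ell}^2/N_\ell$ for all $j$ and $\ell$. Lemma 1 gives $R\le R^*$.

The function $\Phi$ is convex in $b$. It depends on $\gamma$ linearly through the Gram matrices $(\gamma_{iq}\cdot\gamma_{jq})_{ij}$, which range over a compact convex set. For a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum may be exchanged [18]. So there is a $\gamma^*\in\mathcal G$ with $\Phi(b,\gamma^*)\ge R^*$ for every admissible $b$. Fix $\eta\in(0,1)$ and put $\gamma=\sqrt{1-\eta}\,\gamma^*$.

*Step 1: a random problem.* Partition $\mathcal X$ into $K>M_L$ cells of equal probability. All functions below are constant on cells.

For each nonempty set $A$ of at most $N$ cells, let $\xi_A$ be a standard Gaussian vector in $\mathbb R^{k+1}$. Let $\beta_0$, and $\beta_j$ for $m_j<\infty$, be centered Gaussian variables with variance $\nu^2$. All these variables are independent. Put $\beta_j=0$ if $m_j=\infty$. For a set $S$ of $n_j$ cells and a cell $x\notin S$, let

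$$
\varepsilon_j(x,S)=\sum_{q=0}^{n_j}\binom{n_j}q^{-1/2}\sum_{A\subset S,\ |A|=q}\gamma_{jq}\cdot\xi_{A\cup\{x\}},
$$

and define

$$
f^{(0)}(x)=\beta_0+\varepsilon_{k+1}(x,\emptyset),\qquad
f_S^{(j)}(x)=\beta_j+\varepsilon_{k+1}(x,\emptyset)-\varepsilon_j(x,S).
\tag{3.8}
$$

If $x\in S$, or if the training tuple repeats a cell, put $f_S^{(j)}(x)=0$. Each realization of $(\beta,\xi)$ defines a high-fidelity model and $k$ learners.

*Step 2: Assumption 1 holds with high probability.* Its left side is at most the average of

$$
\big(f^{(0)}(x)-f_S^{(j)}(x)-\beta_0+\beta_j\big)^2
$$

over all $(n_j+1)$-tuples $(x,S)$ of cells. Tuples with a repeated cell form a fraction $O(1/K)$ and contribute $O(1/K)$ in expectation.

For the other tuples, the summand is $\varepsilon_j(x,S)^2$, which has mean $\sum_{q\le n_j}|\gamma_{jq}|^2\le(1-\eta)v_j$. Summands on disjoint sets of cells are independent, so their average has variance $O(1/K)$. Thus Assumption 1 holds with probability tending to one as $K\to\infty$. Also, $\mu-\beta_0\to0$ in $L^2$.

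*Step 3: a fixed design.* Fix disjoint groups of cells $I_0,\dots,I_L$ of sizes $N_0,\dots,N_L$. Reveal $f^{(0)}$ on $I_0$. For every $S\subset I_0$, reveal $f_S^{(j)}$ on all groups with $M_\ell\le m_j$, and on all cells if $m_j=\infty$. Call this a *full design*.

The values revealed outside the groups depend only on those $\xi_A$ for which $A$ contains an outside cell. They are independent of $\beta$ and of all other observations, so we may discard them. We also discard the values that were defined to be zero.

Consider a linear estimator of $\beta_0$ that is unbiased for every fixed $\beta$. Permutations within the groups preserve the law of the observations. Averaging the estimator over these permutations keeps it unbiased and does not increase its variance.

The averaged estimator is a linear combination of $F_0$ and the averages $G_{j\ell}$ of the functions (3.8). Unbiasedness forces the form (3.3) with admissible weights. Its error is

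$$
\sum_{j,\ell}b_{j\ell}\operatorname*{avg}_{x\in I_\ell,\ S}\varepsilon_j(x,S)
=\sum_{\ell,q}\Big(\sum_jb_{j\ell}\binom{n_j}q^{1/2}\gamma_{jq}\Big)\cdot\bar\xi_{\ell q}.
$$

Here $\bar\xi_{\ell q}$ is the average of $D_{\ell q}$ of the vectors $\xi_A$, and different pairs $(\ell,q)$ use disjoint families. The variance is exactly $\Phi(b,\gamma)$. So every unbiased linear estimator has variance at least $(1-\eta)R^*$.

Write the observations as $X\beta$ plus noise with covariance $\Sigma$, where $\beta$ now lists the random offsets. Let $e_0$ be the coordinate vector of $\beta_0$. The posterior variance of $\beta_0$ is

$$
V_\nu=\min_c\big\{c^T\Sigma c+\nu^2|X^Tc-e_0|^2\big\}.
$$

It depends neither on $K$ nor on which cells were chosen. A minimizer $c_*$ of $c^T\Sigma c$ subject to $X^Tc=e_0$ satisfies $\Sigma c_*=X\lambda$ for some $\lambda$. Convexity gives

$$
c^T\Sigma c\ge c_*^T\Sigma c_*+2\lambda^T(X^Tc-e_0),
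$$

and hence

$$
V_\nu\ge(1-\eta)R^*-|\lambda|^2/\nu^2 .
\tag{3.9}
$$

*Step 4: adaptive algorithms.* Condition on the internal randomness of an algorithm. Every answer consists of linear functionals of the Gaussian vector $(\beta,\xi)$, taken from a finite list. Each request is determined by the earlier answers. By induction over the requests, the posterior law is the same Gaussian law as if the requested functionals had been fixed in advance.

List the cells in which $f^{(0)}$ was evaluated first, then the further cells used for model 1, and so on. The limits $m_j$ show that all requests are contained in a full design. The posterior law of $\beta_0$ is therefore Gaussian with variance at least $V_\nu$.

Let $\phi_T(t)=\min\{t^2,T\}$ and let $Z$ be standard normal. An interval of given length has the largest Gaussian measure when it is centered at the mean. Thus

$$
\mathbb E\,\phi_T(\hat E-\beta_0)\ge\mathbb E\,\phi_T\big(\sqrt{V_\nu}\,Z\big).
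\tag{3.10}
$$

Suppose the algorithm has worst-case MSE $\mathcal E$. Since $\phi_T$ is bounded by $T$ and is $2\sqrt T$-Lipschitz, the left side of (3.10) is at most

$$
\mathcal E+T\,\mathbb P(\text{Assumption 1 fails})+2\sqrt T\,\mathbb E|\mu-\beta_0| .
$$

Let $K\to\infty$, $T\to\infty$, $\nu\to\infty$ and $\eta\to0$, in this order. Step 2 and (3.9) give $\mathcal E\ge R^*$. ∎

The learners (3.8) are hidden from the algorithm and carry information about $f^{(0)}$. The next result shows that, for $m_j=\infty$, the lower bound does not depend on hiding them.

**Proposition 1.** *Let $m_j=\infty$ and $n_j\ge1$ for $j=1,\dots,k$, and let $\delta>0$. There are fixed learners with the following property. Every algorithm that evaluates $f^{(0)}$ at most $N$ times, even one that knows these learners completely, has MSE at least $R-\delta$ for some $f^{(0)}$ satisfying Assumption 1.*

*Proof.* We modify (3.8) by additive secret sharing. For each $j$ and $S$, encode the function $f_S^{(j)}\in\mathbb R^K$ as a point of $\mathbb R/\mathbb Z$ by a Borel bijection. Write this point as a sum of $n_j$ shares, one for each cell of $S$. Choose the shares uniformly subject to their sum, and independently for different pairs $(j,S)$.

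Encode all shares of cell $x$ in one number $c(x)\in[0,1)$, and replace $f^{(0)}(x)$ by $(\lfloor Kf^{(0)}(x)\rfloor+c(x))/K$. This changes $f^{(0)}$ by at most $1/K$, so the conclusions of Step 2 remain valid.

Learner $j$ now reads the shares from its training outputs, adds them and decodes $f_S^{(j)}$. It returns zero if a cell is repeated. This rule does not depend on $(\beta,\xi)$.

Any algorithm for the modified problem can be simulated by an algorithm for (3.8). A share is drawn uniformly unless its cell is the last one of $S$ to be evaluated. In that case it is computed from a request for $f_S^{(j)}$. So (3.10) still holds. The limits that end the proof of Theorem 1 are uniform over algorithms, which gives the claim for suitable $\eta,\nu,T,K$. ∎

### 3.4 Low-fidelity models with negligible evaluation costs

If all $m_j$ with $j\ge1$ are infinite, then $L=0$, and the admissible weights are the numbers $b_j=b_{j0}$ with $\sum_jb_j=1$. Problem (3.7) reduces to a linear program. We use the identity

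$$
\sum_{n=0}^{N-1}\binom nq=\binom N{q+1}.
\tag{3.11}
$$

**Theorem 2.** *Let $m_1=\dots=m_k=\infty$. Then $R=1/\Lambda$, where*

$$
\Lambda=\max\Big\{\sum_{j=1}^{k+1}\frac{z_j}{v_j}\ :\ z_j\ge0,\quad\sum_{j=1}^{k+1}z_j\binom{n_j}q\le\binom N{q+1}\ \text{ for }0\le q<N\Big\}.
\tag{3.12}
$$

*Equivalently,*

$$
\Lambda=\min\Big\{\sum_{n=0}^{N-1}P(n)\ :\ P(n)=\sum_{q=0}^{N-1}c_q\binom nq,\quad c_q\ge0,\quad P(n_j)\ge\frac1{v_j}\ \text{ for all }j\Big\}.
\tag{3.13}
$$

*If $z$ solves (3.12), then the estimator (3.3) with $b_j=z_j/(v_j\Lambda)$ is minimax.*

*Proof.* By (3.11), the programs (3.12) and (3.13) are dual to each other. Both are feasible, so their values agree and are attained.

For the upper bound, take the stated weights and omit the indices with $z_j=0$. The Cauchy–Schwarz inequality gives

$$
\Big|\sum_jb_j\binom{n_j}q^{1/2}\gamma_{jq}\Big|^2
\le\Big(\sum_jz_j\binom{n_j}q\Big)\sum_j\frac{b_j^2}{z_j}|\gamma_{jq}|^2 .
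$$

Divide by $\binom N{q+1}$, use the constraints in (3.12), and sum over $q$. This yields

$$
\Phi(b,\gamma)\le\sum_j\frac{b_j^2v_j}{z_j}=\frac1\Lambda .
\tag{3.14}
$$

For the lower bound, let $P$ solve (3.13). Take all $\gamma_{jq}$ along the first coordinate axis, with values

$$
\gamma_{jq}=\frac{1}{P(n_j)}\Big(c_q\binom{n_j}q\Big)^{1/2}.
$$

Then $\sum_q\gamma_{jq}^2=1/P(n_j)\le v_j$. For any admissible $b$, put $y_q=\sum_jb_j\binom{n_j}q/P(n_j)$. We have $\sum_qc_qy_q=\sum_jb_j=1$, and so

$$
1\le\Big(\sum_q\frac{c_qy_q^2}{\binom N{q+1}}\Big)\Big(\sum_qc_q\binom N{q+1}\Big)=\Phi(b,\gamma)\,\Lambda .
$$

Theorem 1 completes the proof. ∎

By (3.14), $z_j$ acts as a number of fresh samples assigned to model $j$. The constraints in (3.12) replace the additive budget of Section 2.2. For a single model trained on $n$ samples, the largest feasible value is

$$
z(N,n)=\min_{0\le q\le n}\binom N{q+1}\Big/\binom nq .
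$$

**Lemma 2.** *Let $0\le n<N$. Then $z(N,n)=N$ if and only if $n<N/2$. In all cases,*

$$
N-n\le z(N,n)\le e\,(N-n).
$$

*Proof.* The term $q=0$ equals $N$. If $n\ge N/2$, the term $q=1$ is smaller than $N$.

Suppose instead that $n\le(N-1)/2$. The sequence $t\mapsto\binom tq$ is nondecreasing and convex on the nonnegative integers. Jensen's inequality and (3.11) give $N\binom nq\le\binom N{q+1}$ for every $q$.

For the last claim, put $m=N-n$. The number $m\binom nq/\binom N{q+1}$ is the probability that a uniform $(q+1)$-subset of $I_0$ meets a fixed $m$-set in exactly one point. It is at most one, which gives the lower bound. Now select each index independently with probability $1/m$. The same event then has probability $(1-1/m)^{m-1}\ge1/e$. Conditioning on the size of the selected set gives the upper bound. ∎

**Remark 1.** Let $\psi(\theta;S)$ be any square-integrable function of $n+1$ inputs that is centered in $\theta$. The computation leading to (3.6) shows that

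$$
\mathbb E\Big(\operatorname*{avg}_{i\in I_0,\ S\subset I_0\setminus\{i\}}\psi(\theta_i;S)\Big)^2\le\frac{\mathbb E\psi^2}{z(N,n)} .
\tag{3.15}
$$

For $n<N/2$, the right side is the variance obtained from $N$ fresh test inputs.

The average over all training sets is too expensive to compute, but a few random sets nearly attain the optimum.

**Proposition 2.** *In Theorem 2, draw $s$ independent uniform training tuples from $I_0$ for each $j$ with $b_j>0$. For each tuple $S$, form*

$$
\mathbb E_\Theta f_S^{(j)}(\Theta)+\frac1{N-n_j}\sum_{i\in I_0\setminus S}\big(f^{(0)}-f_S^{(j)}\big)(\theta_i).
$$

*Average these $s$ values, and combine the averages with the weights $b_j$. The result is unbiased and has MSE at most $(1+e/s)R$.*

*Proof.* Given the inputs, the estimator has mean $\hat E_b$ and its terms are independent. Each displayed value has MSE at most $v_j/(N-n_j)$. The extra variance is therefore at most

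$$
\frac1s\sum_j\frac{b_j^2v_j}{N-n_j}.
$$

Lemma 2 gives $z_j\le z(N,n_j)\le e(N-n_j)$. By (3.14), the extra variance is at most $eR/s$. ∎

A linear program also gives the answer when all low-fidelity models share a finite sample.

**Proposition 3.** *Let $k\ge1$ and $m_1=\dots=m_k=M$ with $N<M<\infty$. Then $R=\sigma_0^2/M+1/\Lambda_M$. Here $\Lambda_M$ is the value of (3.12) with $\binom N{q+1}$ replaced by*

$$
\omega_q=\Big(1-\frac NM\Big)^{-2}\Big(\frac1{D_{0q}}+\frac1{D_{1q}}\Big)^{-1}.
$$

*Proof.* Put $t=1-N/M$. Parametrize the admissible weights by $b_{j0}=-b_{j1}=ta_j$ for $j\le k$, and set $a_{k+1}=1-\sum_{j\le k}a_j$. With $g=\gamma_{k+1,0}$ and $y=\sum_ja_j\gamma_{j0}$, the terms of $\Phi$ with $q=0$ sum to

$$
\frac{|(1-t)g+ty|^2}N+\frac{t^2|g-y|^2}{M-N}=\frac{|g|^2}M+\frac{|y|^2}{\omega_0}.
$$

Consequently,

$$
\Phi=\frac{|g|^2}M+\sum_q\frac1{\omega_q}\Big|\sum_ja_j\binom{n_j}q^{1/2}\gamma_{jq}\Big|^2 .
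$$

The proof of Theorem 2 applies to the sum, with dual objective $\sum_qc_q\omega_q$. For the lower bound, add a second coordinate to $g$ so that $|g|^2=\sigma_0^2$. This cannot decrease the sum. ∎

### 3.5 Hierarchies of low-fidelity models

We return to different finite sample sizes on the different levels.

**Theorem 3.** *Let $m_k<\infty$, let $v_1\le\dots\le v_{k+1}$, and let $n_j<N/2$ for all $j$. Then*

$$
R=\sum_{j=1}^{k+1}v_j\Big(\frac1{m_{j-1}}-\frac1{m_j}\Big).
\tag{3.16}
$$

*For $v_j=\sigma_0^2(1-\rho_j^2)$, this is the error (2.1) of MFMC with models given in advance.*

*Proof.* For $j=0,\dots,k$, put $u_{j\ell}=N_\ell/m_j$ if $M_\ell\le m_j$, and $u_{j\ell}=0$ otherwise. Put $u_{k+1,\ell}=0$. The MFMC weights $b_{j\ell}=u_{j-1,\ell}-u_{j\ell}$ are admissible. Since $\sum_\ell u_{i\ell}u_{j\ell}/N_\ell=1/\max\{m_i,m_j\}$, they satisfy

$$
\sum_\ell\frac{b_{i\ell}b_{j\ell}}{N_\ell}=\mathbf 1_{\{i=j\}}\Big(\frac1{m_{j-1}}-\frac1{m_j}\Big).
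\tag{3.17}
$$

Let $n=\max_jn_j$. We have $D_{\ell q}\ge N_\ell\binom nq$ for all $\ell$ and $q$. This is immediate for $\ell\ge1$ and follows from Lemma 2 for $\ell=0$. Insert this bound in (3.4) and use (3.17) to obtain

$$
\Phi(b,\gamma)\le\sum_j\Big(\frac1{m_{j-1}}-\frac1{m_j}\Big)\sum_{q\le n}\frac{\binom{n_j}q}{\binom nq}|\gamma_{jq}|^2 .
$$

The inner sum is at most $v_j$, which proves the upper bound.

For the lower bound, put $v_0=0$. Take $\gamma_{j0}=\sum_{i\le j}(v_i-v_{i-1})^{1/2}e_i$, and $\gamma_{jq}=0$ for $q\ge1$. For any admissible $b$,

$$
\Phi(b,\gamma)=\sum_{i=1}^{k+1}(v_i-v_{i-1})\sum_\ell\frac{B_{i\ell}^2}{N_\ell},\qquad
B_{i\ell}=\sum_{j\ge i}b_{j\ell}=\mathbf 1_{\{\ell=0\}}-\sum_{j<i}b_{j\ell}.
$$

By (3.2), the numbers $B_{i\ell}$ sum to one over $\ell$ and vanish for $M_\ell>m_{i-1}$. Hence $\sum_\ell B_{i\ell}^2/N_\ell\ge1/m_{i-1}$. Summation by parts and Theorem 1 give (3.16). ∎

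We next give a version of the estimator that remains efficient when every model evaluation is charged. Let $n=\max_jn_j$, and let $s$ divide $N_1,\dots,N_L$.

1. Draw independent uniform $n$-tuples $S_1,\dots,S_s$ of distinct indices from $I_0$. The $a$-th fit of model $j$ uses the first $n_j$ entries of $S_a$.
2. Put $I_{0,a}=I_0\setminus S_a$. For $\ell\ge1$, divide $I_\ell$ into $s$ equal parts $I_{\ell,a}$.
3. For each $a$, form (3.3) with the MFMC weights, using only the $a$-th fits and taking all averages, including $F_0$, over the sets $I_{\ell,a}$.
4. Return the mean of the $s$ results.

**Proposition 4.** *Under Assumption 1 and the conditions of Theorem 3, this estimator is unbiased and has MSE at most $(1+1/s)R$. Its evaluation cost is at most $(1+(s-1)w)\,p$, where $p=\sum_{j=0}^kw_jm_j$ and $w=\sum_{j:\,n_j>0}w_j$.*

*Proof.* Put $\psi_\ell=\sum_jb_{j\ell}r_j$, with the centered residuals from Lemma 1 before symmetrization. As in (3.5), the error is

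$$
\sum_\ell\frac1s\sum_{a=1}^s\ \operatorname*{avg}_{i\in I_{\ell,a}}\psi_\ell(\theta_i;S_a),
$$

which has mean zero.

Condition on the tuples and on the inputs in $I_0$. The summands with $\ell\ge1$ are then independent and centered. They are uncorrelated with the part $\ell=0$, and group $\ell$ contributes $\mathbb E\psi_\ell^2/N_\ell$ to the MSE.

Given the inputs, the $s$ terms with $\ell=0$ are independent, and their common mean is the average in (3.15). They contribute at most

$$
\Big(1-\frac1s\Big)\frac{\mathbb E\psi_0^2}N+\frac1s\,\frac{\mathbb E\psi_0^2}{N-n}\le\Big(1+\frac1s\Big)\frac{\mathbb E\psi_0^2}N .
$$

By (3.17) and Assumption 1, $\sum_\ell\mathbb E\psi_\ell^2/N_\ell\le R$. Finally, each trained model is evaluated at most $m_j+(s-1)N$ times, and $N\le p$. ∎

For small $w$, a choice $s\approx w^{-1/2}$ makes both overhead factors $1+O(\sqrt w)$. Up to these factors and rounding, the error (2.2) is then attained with the full budget $p$ in place of $p-\sum_jn_j$, provided the allocation has $m_0>2\max_jn_j$. As in [1], this accounting omits the computation needed to fit a model to given data.

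## 4 Examples and discussion

In Sections 4.1–4.3, all low-fidelity sample sizes are infinite unless stated otherwise.

### 4.1 One training size

Let $k=1$, $n_1=n$ and $v_1=v<\sigma_0^2$. The constraints in (3.12) are $z_1+z_2\le N$ and $z_1\le z(N,n)$. Hence

$$
\frac1R=\frac{z(N,n)}v+\frac{N-z(N,n)}{\sigma_0^2}.
$$

By Lemma 2, $R=v/N$ if and only if $n<N/2$. A finite $m_1$ can only increase $R$, while the right side of (3.16) tends to $v/N$ as $m_1\to\infty$. So for every $n\ge N/2$, formula (3.16) fails once $m_1$ is large. The threshold in Theorem 3 is therefore sharp.

**Remark 2.** Two-fold cross-fitting gives no worst-case gain over a single split. Let $N=2n$, and let $\chi$ be a centered function with values $\pm1$. Consider a learner with residual $\sqrt{v/n}\,\chi(\theta)\sum_{\theta'\in S}\chi(\theta')$. The two folds make identical errors, and the MSE is $v/(N-n)$.

### 4.2 Learning curves

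Now let one learner be available for each size $n=1,\dots,N-1$. Suppose its bound $v(n)$ is nonincreasing, with $v(0)=\sigma_0^2$ for the trivial model. Then (3.13) is formula (1.1).

Let $f_n$ be the model trained on $\theta_1,\dots,\theta_n$. The *sequential estimator* is the average of

$$
\mathbb E_\Theta f_n(\Theta)+f^{(0)}(\theta_{n+1})-f_n(\theta_{n+1}),\qquad n=0,\dots,N-1,
$$

with weights proportional to $1/v(n)$. The errors of these terms are martingale differences, so its MSE is at most

$$
R_{\rm seq}=\Big(\sum_{n=0}^{N-1}\frac1{v(n)}\Big)^{-1}.
$$

**Proposition 5.**

*(a) If $1/v$ is concave and $N=2n+1$, then $R=v(n)/N$. It is attained by averaging over all training sets of size $n$.*

*(b) If $1/v$ is absolutely monotone, then $R=R_{\rm seq}$. In particular, $v(n)=\sigma_0^2e^{-\alpha n}$ with $\alpha>0$ gives*

$$
R=\sigma_0^2\,\frac{e^\alpha-1}{e^{\alpha N}-1}.
$$

*(c) If $v(n)=\sigma_0^2(n+1)^{-\alpha}$ with $\alpha>0$, and $a=\lceil\alpha\rceil$, then*

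$$
\lim_{N\to\infty}N^{1+\alpha}R=\sigma_0^2\,a^{a-\alpha}(a+1)^{1+\alpha-a}.
$$

*For $\alpha\le1$, the limit is $2^\alpha\sigma_0^2$.*

*Proof.* (a) Lemma 2 and (3.15) show that the stated estimator has MSE at most $v(n)/N$. Conversely, $1/v$ has a supporting line at $n$ with nonnegative slope and positive intercept. This line is an absolutely monotone majorant, and its sum over $0,\dots,2n$ is $N/v(n)$.

(b) The choice $P=1/v$ is optimal in (3.13). For exponential rates, use $e^{\alpha n}=\sum_q(e^\alpha-1)^q\binom nq$.

(c) We may take $\sigma_0=1$. Put $\tau=a/(a+1)$ and $n=\lfloor\tau(N-1)\rfloor$. For every $q$,

$$
\frac{\binom nq}{\binom N{q+1}}\le\frac{(q+1)\tau^q}N\le\frac{(a+1)\tau^a}N .
$$

Thus $R\le v(n)/z(N,n)\le(1+o(1))(a+1)\tau^{a-\alpha}N^{-1-\alpha}$.

For the converse, the weighted inequality of arithmetic and geometric means gives

$$
x^\alpha\le(a-\alpha)\,\tau^{\alpha-a+1}x^{a-1}+(\alpha-a+1)\,\tau^{\alpha-a}x^a,\qquad x>0.
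$$

The right side has integral $\tau^{\alpha-a}/(a+1)$ over $[0,1]$. Substitute $x=(t+1)/N$ and multiply by $N^\alpha$. The result is a majorant of $1/v(t)$ that is a polynomial in $t$ with nonnegative coefficients. It is absolutely monotone, because every power of $t$ is a nonnegative combination of the $\binom tq$. Summing over $t<N$ gives

$$
\Lambda\le(1+o(1))\,N^{1+\alpha}\,\frac{\tau^{\alpha-a}}{a+1}.
$$

The two bounds agree, and $(a+1)\tau^{a-\alpha}$ is the stated constant. ∎

### 4.3 Comparison with separate training samples

With negligible evaluation costs, the best division into a training set and a sampling set has error $R_{\rm split}=\min_nv(n)/(N-n)$. Let $H_N=\sum_{i=1}^N1/i$.

**Proposition 6.** *For every nonincreasing learning curve,*

$$
R\le R_{\rm seq}\le eR,\qquad R\le R_{\rm split}\le H_NR .
$$

*If $v(n)$ is proportional to $N-n$, then $R_{\rm split}=H_NR$.*

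*Proof.* The inequalities $R\le R_{\rm seq}$ and $R\le R_{\rm split}$ follow from the definition of $R$.

Write $1/v(n)=\sum_{t\le n}d_t$ with $d_t\ge0$. For $q\le t$, the step $\mathbf 1_{\{n\ge t\}}$ is majorized by $\binom nq/\binom tq$. Choosing the best $q$ for each $t$ and using Lemma 2 gives

$$
\Lambda\le\sum_td_t\,z(N,t)\le e\sum_td_t(N-t)=\frac e{R_{\rm seq}} .
$$

The sequence $1/(N-n)$ is absolutely monotone, since its $q$-th forward difference at zero is $q!/(N(N-1)\cdots(N-q))$. It follows that $1/((N-n)R_{\rm split})$ is feasible in (3.13), so $\Lambda\le H_N/R_{\rm split}$. If $v(n)$ is proportional to $N-n$, this majorant equals $1/v$, and equality holds. ∎

For algebraic rates with $\alpha\le1$, the best split trains on a fraction $\alpha/(1+\alpha)$ of the samples as $N\to\infty$. By Proposition 5(c), the ratio $R_{\rm split}/R$ tends to $(1+\alpha)^{1+\alpha}/(2\alpha)^\alpha$. The table evaluates these limits at two exponents reported in [1]. It neglects evaluation costs and is not a numerical experiment.

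| Model in [1] | $\alpha$ | Training fraction, best split | Training fraction, minimax | $R_{\rm split}/R$ |
|---|---|---|---|---|
| Neural network | 0.2180 | 0.18 | 0.50 | 1.52 |
| Support vector regression | 0.4053 | 0.29 | 0.50 | 1.76 |

### 4.4 Scope of the results

The lower bounds describe what accuracy rates alone can guarantee. Further knowledge, such as smoothness of $f^{(0)}$ or stability of a learner, can permit smaller errors.

Assumption 1 concerns random training inputs. Greedy reduced-basis models and sparse-grid models select their own inputs. They can enter the hierarchy as given models with $n_j=0$, but their training must then be paid for separately.

The sample sizes $m_j$ are prescribed. We do not determine the minimax error of algorithms that move budget between levels adaptively when evaluation costs are significant. The results also leave intact the observation of [1] that growing evaluation costs limit the useful size of a model.

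## 5 Conclusions

For models learned from independent random inputs and prescribed sample sizes, the worst-case trade-off between training and sampling has an exact solution. An unbiased linear estimator that averages over training sets is minimax among all algorithms. When evaluation costs are negligible, the optimal precision is the least sum of an absolutely monotone majorant of the learner's precision curve. Concave precision curves call for training on half of the samples, and exponential ones call for retraining after every sample. In a hierarchy ordered by accuracy, models that each use fewer than half of the high-fidelity samples can be trained without any increase in the minimax error.
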